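# Precise Template Invariants Are Hard for a Fixed Program with Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gawlitza and Seidl compute least template invariants of affine programs over the reals by strategy iteration. For a fixed program and a template with $m$ rows, their algorithm solves $2^{O(m)}$ linear programs. We construct a program with three variables on which strategy iteration takes $2^{\Omega(m)}$ steps for a family of small integer templates, however the improvements are chosen. For a second fixed program with three variables, it is NP-complete to decide whether a given template proves the program safe, even if the template has only small integer entries. Three variables are necessary: for every fixed program with two variables, the least invariant is computable in time polynomial in the size of the template.

## 1 Introduction

A template analysis [16] takes a program and a finite set of linear forms, called *rows*. It bounds each row at each program point. If the bounds are too weak, the obvious remedy is to keep the program and add rows. We determine how expensive this can become when the least inductive bounds are required.

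Gawlitza and Seidl [8] compute these bounds by max-strategy iteration. For a system of equations with $k$ maximum expressions, their estimate of the number of iterations is $2^k$ times a polynomial, and they ask whether or when the exponential estimate can be improved. Each join in the program contributes a maximum for each row. Their estimate is therefore exponential in the number of rows, even if the program never changes. One might hope to remove this dependence, especially in small dimension, where operations on polyhedra are cheap.

The earlier lower bounds known to us let the program or the equation system grow. Precise interval analysis is at least as hard as solving parity games [9]. The closest result is due to Gawlitza and Monniaux [7]. They allow arbitrary existential formulas of linear arithmetic as statements, and show that abstract reachability is then $\Pi_2^p$-complete, already for one row. NP-hardness is also known for bound propagation with integer rounding [2], for finding solutions of min-max equations that need not be least [3], and for finding polyhedral Lyapunov functions with unknown facet directions [1]. Without any restriction on the facets, the existence of a polyhedral invariant is undecidable [13].

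Exponential lower bounds for strategy iteration are known for particular improvement rules in games and Markov decision processes [5, 4, 18]. In a stopping game, however, some sequence of improvements reaches the optimum while changing each choice at most once. Those examples therefore leave room for a better rule.

We prove the following.

- There are systems of rational equations with $k$ maxima and $2k-1$ unknowns on which *every* run of strategy iteration takes at least $2^{k-3}$ steps (Theorem 1).
- For one fixed program with three variables, every run takes at least $2^{(m-5)/2}$ steps on a family of integer templates with $m$ rows (Theorem 3).
- For another fixed program with three variables, deciding whether a given template proves safety is NP-complete. An algorithm subexponential in $m$ would give an algorithm for Subset Sum that is subexponential in the number of items (Theorem 4).
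- For every fixed program with two variables, the least invariant is computable in polynomial time (Theorem 5).

The main construction makes the analysis of a fixed program execute a computation whose length and input are supplied by the template. The rows are arranged in columns, one for each time step. Joins compute maxima, and directions *missing* from the template compute minima.

Several ingredients are borrowed. A single increasing bound that enumerates candidate solutions appears in [7]. Monniaux [12, 13] separates time steps by placing them on a strictly convex curve. We also use repeated folding to produce many linear pieces [15], two-rail encoding to eliminate negation [10], and the encoding of a bit string by a point of a Cantor set [17]. Our algorithm for two variables selects dual solutions of linear programs, as in [6].

Section 2 fixes notation, and Section 3 treats rational equations. Section 4 develops the simulation, which Section 5 applies to programs with three variables. Section 6 treats two variables.

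## 2 Templates, Equations and Runs

We work in $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$ and write $\vee$ and $\wedge$ for maximum and minimum. Right-hand sides of *rational equations* are built from unknowns, rational or infinite constants, $+$, $\vee$, $\wedge$ and multiplication by positive rationals. An assignment $\mu$ is a *pre-solution* if every unknown is at most its right-hand side, and a *post-solution* if every unknown is at least its right-hand side. The least solution $\mu^*$ is also the least post-solution.

An *affine program* $G$ is a finite graph with a start point $\mathsf{st}$. Its variables are real and its coefficients are rational. Each edge carries a simultaneous affine assignment, a nondeterministic assignment to one variable, or a guard consisting of non-strict linear inequalities. A *template* $T$ is a set of $m\ge1$ nonzero rational linear forms.

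For each program point $v$ and each $\rho\in T$ there is an unknown $(v,\rho)$. An assignment $\mu$ describes the polyhedra
$$\gamma_v(\mu)=\{X\mid \rho(X)\le\mu(v,\rho)\text{ for all }\rho\in T\}.$$
An edge from $v'$ to $v$ *contributes* to $(v,\rho)$ the supremum of $\rho$ over the image of $\gamma_{v'}(\mu)$ under its statement. The system $\mathcal E(G,T)$ sets the unknowns of $\mathsf{st}$ to $\infty$, and every other unknown to the maximum of its contributions. Its least solution $\mu^*$ is the abstract semantics computed in [8].

Every edge from $v'$ to $v$ maps $\gamma_{v'}(\mu^*)$ into $\gamma_v(\mu^*)$. It follows that all bounds are tight:
$$\sup\{\rho(X)\mid X\in\gamma_v(\mu^*)\}=\mu^*(v,\rho).\tag{1}$$
We say that $T$ *excludes* $v$ if $\gamma_v(\mu^*)=\emptyset$. In that case no execution reaches $v$.

Let $\mathcal E$ be a system of either kind. As in [8], we add the alternative $-\infty$ to each right-hand side. These additions are not included when we count maxima. A *strategy* $\pi$ selects one argument of each maximum, which gives a system $\mathcal E(\pi)$.

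A *run* with $r$ steps is a sequence $\mu_0,\dots,\mu_r$ with $\mu_0=-\infty$ and $\mu_r=\mu^*$ in which each step has the following form. One chooses any strategy $\pi$ such that $\mu_{i-1}$ is a pre-solution of $\mathcal E(\pi)$. Then $\mu_i$ is the least solution of $\mathcal E(\pi)$ above $\mu_{i-1}$. This covers the algorithm of [8] under every improvement rule, and also the outer loop of the algorithm for rational equations in [14]. The Knaster–Tarski theorem gives
$$\mu_i\le\nu\quad\text{for every post-solution }\nu\ge\mu_{i-1}\text{ of }\mathcal E(\pi).\tag{2}$$
In particular, $\mu_i\le\mu^*$ for all $i$.

## 3 A System on Which Every Run Is Long

Fix $n\ge1$, and put
$$D_s=\tfrac14\,16^{-s},\qquad d_s=D_s-D_{s+1}=\tfrac{15}{64}\,16^{-s},\qquad \varepsilon=D_n/2,\qquad N=2^n.$$
Let $\mathcal H_n$ be the system
$$\begin{aligned}
u&=\tfrac54\vee\big((p_n\vee q_n)\wedge\tfrac32\big),\\
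p_0&=2u-\tfrac54, & q_0&=\tfrac32,\\
p_{s+1}&=(p_s\vee q_s)-d_s, & q_{s+1}&=p_s\wedge q_s\qquad(0\le s<n).
\end{aligned}$$
The last two lines determine $p_s$ and $q_s$ from $u$. We write $h_s(u)$ for the resulting value of $p_s\vee q_s$. The graph of $h_n$ lies above the diagonal, but comes close to it exponentially often.

**Lemma 1.** *We have $h_s(u)\ge u+\varepsilon$ for all real $u$ and all $s\le n$. There are points $\frac54<u_1<\dots<u_N<\frac32$ with $u_{j+1}-u_j>\varepsilon$ and $h_n(u_j)=u_j+\varepsilon$.*

*Proof.* By induction, $p_s+q_s=2u+D_s$. This proves the first claim.

For signs $\sigma_0,\dots,\sigma_{n-1}\in\{-1,1\}$, consider $u=\frac{11}8+\frac12\sum_s\sigma_sd_s$. This point lies in $(\frac54,\frac32)$ and gives $p_0-q_0=\sum_s\sigma_sd_s$. We have
$$p_{s+1}-q_{s+1}=|p_s-q_s|-d_s,$$
and $d_s$ exceeds the sum of all later $d_i$. Hence each difference $p_s-q_s$ is a signed sum of $d_s,\dots,d_{n-1}$. In particular $p_n=q_n=u+\varepsilon$.

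Two sign vectors that first differ at $s$ give points at distance at least $d_s-\sum_{s<i<n}d_i=D_s-2D_{s+1}+D_n>\varepsilon$. □

A *ramp* is a function $g(u)=(2u+b)\wedge c$ with $b,c\in\overline{\mathbb R}$. Constants are ramps, and ramps are closed under minimum and under addition of real constants.

**Lemma 2.** *Let $g$ be a ramp with $g\le h_n$ on $[\frac54,\frac32]$, and let $j\le N-2$. Then $g(a)\le a$ for some $a\in\{u_j,u_{j+2}\}$.*

*Proof.* Suppose that $g(u_j)>u_j$. Then $b>-u_j$, so $2u_{j+1}+b>u_{j+1}+\varepsilon$. Since $g(u_{j+1})\le u_{j+1}+\varepsilon$, we get $c\le u_{j+1}+\varepsilon<u_{j+2}$. □

**Theorem 1.** *The system $\mathcal H_n$ has $k=n+2$ maxima and $2k-1$ unknowns. Every run on it takes at least $2^{k-3}$ steps.*

*Proof.* Lemma 1 implies $\mu^*(u)=\frac32$. Consider a step with strategy $\pi$ that starts from an assignment $\mu$ with $\mu(u)\le u_j$, where $j\le N-2$.

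Under $\pi$, the equations for the $p_s$ and $q_s$ express the selected argument of $p_n\vee q_n$ as a ramp $g\le h_n$. Choose $a$ by Lemma 2. Define $\nu$ by setting $u=a$ and evaluating the other equations of $\mathcal H_n(\pi)$. Then $\nu$ is a post-solution of $\mathcal H_n(\pi)$. Since $\mu$ is a pre-solution, induction on $s$ gives $\mu\le\nu$. By (2), the value of $u$ after the step is at most $u_{j+2}$.

After $i<N/2$ steps, the value of $u$ is therefore at most $u_{2i+1}<\frac32$. □

## 4 Computing with the Rows of a Template

The size of $\mathcal H_n$ grows with $n$. We now move this growth into the template. Our programs have the variables $x,y,z$. For real $s$ and $t$, let
$$\rho_{s,t}=z+sx+ty.$$
A *column template* is given by finite sets $C_0,\dots,C_n$ of rationals with
$$\{0,1\}\subseteq C_s\subseteq[-3,0]\cup[1,4].$$
Its rows are $\rho_{-1,0}$ and all $\rho_{s,t}$ with $0\le s\le n$ and $t\in C_s$.

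### 4.1 Sweeps and Their Programs

A *sweep* $S$ consists of an integer $K\ge12$, an interval $I=[\underline u,\overline u]\subseteq[1,2]$ with rational endpoints $\underline u<\overline u$, and finitely many *registers*. One register $o$ is the output. Each register $v$ has one definition of the following kinds, where $v',v''$ are registers and $b,c,\lambda$ are rationals with $\lambda\ge0$.

| kind | definition |
|---|---|
| max | $v(s)=v'(s)\vee v''(s)$ |
| min | $v(s)=v'(s)\wedge v''(s)$ |
| average | $v(s)=\frac12(v'(s)+v''(s))$ |
| add | $v(s)=v'(s)+K^{-s}(c+\min_{t\in C_s}bt)$ |
| delay | $v(0)=\lambda u+c$, and $v(s)=v'(s-1)$ for $s\ge1$ |

Every cyclic dependency must pass through a delay. A column template $T$ and an input $u\in I$ then determine all values $v(s)$ for $0\le s\le n$. We call $T$ *admissible* if these values lie in $[1,2]$ for every $u\in I$. The *result* of the sweep is
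$$F_T(u)=\min_{0\le s\le n}o(s).$$
For each average register $v$ we assume that there is a min register $\hat v$ with the same arguments. Adding one changes neither admissibility nor the result.

We translate $S$ into a program $G_S$ that does not depend on $T$. It uses the following assignments. The last column expresses the new value of $\rho_{s,t}$ in terms of the old state.

| name | new value of $(x,y,z)$ | new value of $\rho_{s,t}$ |
|---|---|---|
| copy | $(x,\,0,\,z)$ | $\rho_{s,0}$ |
| left | $(x,\,-x,\,z)$ | $\rho_{s-t,0}$ |
| right | $(x,\,x,\,z-x)$ | $\rho_{s-1+t,0}$ |
| mid | $(x,\,0,\,z+y/2)$ | $\rho_{s,1/2}$ |
| offset | $(x,\,b,\,z+c)$ | $\rho_{s,0}+bt+c$ |
| up | $K\cdot(x,\,0,\,z-x)$ | $K\rho_{s-1,0}$ |
| down | $K^{-1}\cdot(x,\,-x,\,z+x)$ | $K^{-1}\rho_{s+1-t,0}$ |
| load | $(0,\,0,\,\lambda z+c)$ | $\lambda\rho_{0,0}+c$ |

The program has the points $\mathsf{st}$, $\mathsf{in}$ and $\mathsf{err}$. It also has two points $v^\circ$ and $v$ for each register $v$, and for each of two further symbols $v=\mathsf{one}$ and $v=\mathsf{ret}$. An edge with the guard "$y=0$ and $z\le x$" leads from each $v^\circ$ to $v$. The remaining edges are listed by target.

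| target | incoming edges |
|---|---|
| $\mathsf{one}^\circ$ | $(x,y,z):=(1,0,1)$ from $\mathsf{st}$; up from $\mathsf{one}$ |
| every other $v^\circ$ | copy from $\mathsf{one}$, in addition to the edges below |
| $v^\circ$, max | copy from $v'$; copy from $v''$ |
| $v^\circ$, min | left from $v'$; right from $v''$ |
| $v^\circ$, average | mid from $\hat v^\circ$ |
| $v^\circ$, add | offset from $v'$ |
| $v^\circ$, delay | up from $v'$; load from $\mathsf{in}$ |
| $\mathsf{ret}^\circ$ | down from $\mathsf{ret}$; right from $o$ |
| $\mathsf{in}$ | $(x,y,z):=(0,0,\underline u)$ from $\mathsf{st}$; guard $z\le\overline u$ from $\mathsf{ret}$ |
| $\mathsf{err}$ | guard $z\ge\overline u$ from $\mathsf{in}$ |

The intention is that the bound on $\rho_{s,0}$ at $v$ equals $K^sv(s)$. The point $\mathsf{ret}$ carries the result back to column $0$, where it becomes the next input.

*Example 1.* Let $v$ be a min register. At $v^\circ$, the row $\rho_{s,0}$ receives column $s$ of $v'$ and column $s-1$ of $v''$. The first dominates because of the factor $K$. Likewise, $\rho_{s,1}$ receives column $s$ of $v''$. The guard $y=0$ identifies the two rows, so the smaller bound survives. A row with $0<t<1$ could give a still smaller bound, but the template has no such row. □

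### 4.2 Upper and Lower Bounds

Fix an admissible $T$. For $0\le s\le n$ we use the scaled unknowns
$$[v,s]=K^{-s}\cdot(v,\rho_{s,0}),\qquad[v^\circ,s,t]=K^{-s}\cdot(v^\circ,\rho_{s,t}),\qquad[\mathsf{in}]=(\mathsf{in},\rho_{0,0}),$$
and we scale contributions accordingly. Below, $v$ ranges over the registers, $\mathsf{one}$ and $\mathsf{ret}$. An assignment is *tame* if it satisfies
$$[\mathsf{in}]\le\overline u,\qquad(v,\rho_{-1,0})\le0,\qquad[v,s]\le2,\qquad[\mathsf{one},s]\le1$$
for all $v$ and $s$.

**Lemma 3.** *The guard from $v^\circ$ to $v$ contributes at most $0$ to $(v,\rho_{-1,0})$, and at most $\min_{t\in C_s}[v^\circ,s,t]$ to $[v,s]$.*

*Under a tame assignment, consider an unknown $[v^\circ,s,t]$ from the following table. The contribution of each edge to it is bounded by $1$ or by one of the terms shown. Which bound applies depends only on the edge, $s$ and $t$.*

| $v$ | $t$ | terms |
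|---|---|---|
| $\mathsf{one}$ | $0$ | none |
| max | $0$ | $[v',s]$ and $[v'',s]$ |
| min | $0$ | $[v',s]$ |
| min | $1$ | $[v'',s]$ |
| average | $0$ | $\frac12([\hat v^\circ,s,0]+[\hat v^\circ,s,1])$ |
| add | a fixed minimizer of $bt$ in $C_s$ | $[v',s]+K^{-s}(c+bt)$ |
| delay, $s=0$ | $0$ | $\lambda[\mathsf{in}]+c$ |
| delay, $s\ge1$ | $0$ | $[v',s-1]$ |
| $\mathsf{ret}$, $s<n$ | $0$ | $[\mathsf{ret},s+1]$ |
| $\mathsf{ret}$ | $1$ | $[o,s]$ |

*Proof.* The guard enforces $\rho_{-1,0}\le0$ and $\rho_{s,0}=\rho_{s,t}$. This gives the first claim.

The terms are read off the table of assignments, using $\rho_{s,1/2}=\frac12(\rho_{s,0}+\rho_{s,1})$. We check that all other contributions are at most $K^s$ before scaling.

- The edge from $\mathsf{st}$ gives $1+s$, and edges from $\mathsf{one}$ give at most $K^s$.
- Left at $t=1$ and right at $t=0$ read $\rho_{s-1,0}$, and down at $t=1$ reads $K^{-1}\rho_{s,0}$. Each gives at most $2K^{s-1}$.
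- Up at $s=0$ gives at most $0$.
- Load at $s\ge1$ gives at most $\lambda\overline u+c$, which is at most $2$ by admissibility. □

We call the unknowns in this table, together with all $[v,s]$, the *listed* unknowns. For $u\in I$ we define their *$u$-values* by the following rules, reading $[\mathsf{in}]$ as $u$:
$$\begin{aligned}
[v^\circ,s,t]&=\text{the maximum of }1\text{ and its terms},\\
[v,s]&=\text{the minimum of the listed }[v^\circ,s,t].
\end{aligned}\tag{3}$$
These rules are acyclic. By admissibility, the $u$-value of $[v,s]$ is $v(s)$ for a register $v$. It is $1$ for $\mathsf{one}$, and $\min_{s\le i\le n}o(i)$ for $\mathsf{ret}$.

For lower bounds we use the states
$$W_s(a)=aK^s\cdot(1,\,0,\,1-s),\qquad s\in\mathbb N,\ 1\le a\le2.$$
They pass the guard "$y=0$ and $z\le x$", and up maps $W_s(a)$ to $W_{s+1}(a)$. For all real $s'$ and $t$,
$$\rho_{s',t}(W_s(a))=aK^s(1+s'-s).\tag{4}$$
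The next lemma shows that different columns do not interfere. We put $C_{n+1}=\emptyset$.

**Lemma 4.** *Let $0\le s\le n+1$.*

1. *Suppose that $\rho_{s',t}(X)\le6K^s\max(0,1+s'-s)$ for all rows with $s'\ne s$. Then $X$ satisfies all constraints of $\gamma_{v^\circ}(\mu^*)$ outside column $s$.*
2. *If $1\le a\le2$ and $\mu^*[v^\circ,s,t]\ge a$ for all $t\in C_s$, then $W_s(a)\in\gamma_v(\mu^*)$.*

*Proof.* All states $W_i(1)$ are reachable at $\mathsf{one}^\circ$, and hence at every $v^\circ$. By (4), the bound on $\rho_{s',t}$ at $v^\circ$ is therefore nonnegative, and it is at least $K^{s'}$ if $s'\ge0$.

For $s'<s$ we have $\rho_{s',t}(X)\le0$. For $s'=s+j$ with $j\ge1$ we have $6(1+j)K^s\le K^{s+j}$, since $K\ge12$. This proves part 1. Part 2 follows by taking $X=W_s(a)$ and using (4). □

### 4.3 The Simulation

**Theorem 2.** *Let $T$ be admissible for $S$. The least solution $\mu^*$ of $\mathcal E(G_S,T)$ is tame, and $\mu^*[\mathsf{in}]$ is the least $u\in I$ with $F_T(u)\wedge\overline u\le u$. The template $T$ excludes $\mathsf{err}$ if and only if $F_T(u)\le u$ for some $u\in[\underline u,\overline u)$.*

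*Proof.* Let $u\in I$ satisfy $F_T(u)\wedge\overline u\le u$. Assign $u$ to $[\mathsf{in}]$, the $u$-values to the listed unknowns, $0$ to each $(v,\rho_{-1,0})$, and $\infty$ to everything else. This assignment is tame. The two edges into $\mathsf{in}$ contribute at most $\underline u$ and $F_T(u)\wedge\overline u$ to $[\mathsf{in}]$. Together with Lemma 3, this shows that the assignment is a post-solution. Hence $\mu^*[\mathsf{in}]\le u$. Since $u=\overline u$ always qualifies, $\mu^*$ is tame. The edge from $\mathsf{st}$ gives $\mu^*[\mathsf{in}]\ge\underline u$.

Now put $u=\mu^*[\mathsf{in}]\in I$, and evaluate the sweep on this input. We claim that for every register $v$,
$$\mu^*[v^\circ,s,t]\ge v(s)\qquad\text{for all }t\in C_s.\tag{5}$$
We use induction in the order of evaluation. By Lemma 4, each established instance of (5) gives $W_s(a)\in\gamma_v(\mu^*)$ for $1\le a\le v(s)$.

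*Max and add.* Apply copy or offset to $W_s(v'(s))$, and for max also to $W_s(v''(s))$. The images prove (5).

*Delay.* For $s\ge1$, apply up to $W_{s-1}(v'(s-1))$. For $s=0$, the load edge contributes $\lambda u+c$ by (1).

*Min.* Put $a'=v'(s)$ and $a''=v''(s)$. Applying left to $W_s(a')$ and right to $W_s(a'')$ gives
$$\mu^*[v^\circ,s,t]\ge(1-t)a'\vee ta''.\tag{6}$$
Every $t\in C_s$ satisfies $t\le0$ or $t\ge1$, so the right-hand side is at least $a'\wedge a''$.

*Average.* With $a',a''$ as before, (6) holds at $\hat v^\circ$. The state $X=K^s\cdot(6,\ a''-a',\ a'-6s)$ satisfies
$$\rho_{s',t}(X)=K^s\big(a'+6(s'-s)+t(a''-a')\big).$$
Since $a'\le2$ and $|t(a''-a')|\le4$, part 1 of Lemma 4 applies to $X$. In column $s$, the scaled value of $\rho_{s,t}(X)$ is $(1-t)a'+ta''$. One of the two summands is nonpositive, so (6) shows that $X$ satisfies this column too. Thus $X\in\gamma_{\hat v^\circ}(\mu^*)$. On the image of $X$ under mid, every $\rho_{s,t}$ has the value $K^s(a'+a'')/2$. This completes the proof of (5).

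Next let $a=F_T(u)\wedge\overline u$. We show by downward induction that $W_s(a)\in\gamma_{\mathsf{ret}}(\mu^*)$. For $s=n+1$ this follows from Lemma 4, as $C_{n+1}$ is empty. For $s\le n$, apply down to $W_{s+1}(a)$, and apply right to $W_s(a)\in\gamma_o(\mu^*)$. We obtain
$$\mu^*[\mathsf{ret}^\circ,s,t]\ge(1-t)a\vee ta\ge a,$$
and Lemma 4 applies again.

The state $W_0(a)$ has $z=a\le\overline u$, so it passes the guard into $\mathsf{in}$. Hence $F_T(u)\wedge\overline u\le u$, which proves the characterization of $\mu^*[\mathsf{in}]$. Finally, by (1) the maximum of $z$ on the polyhedron $\gamma_{\mathsf{in}}(\mu^*)$ is $u$. So $T$ excludes $\mathsf{err}$ exactly if $u<\overline u$. □

## 5 Programs with Three Variables

### 5.1 Strategy Iteration

Let $S_1$ be the sweep with $K=16$, $I=[\frac54,\frac32]$ and the five registers
$$\begin{gathered}
o(s)=p(s)\vee q(s),\qquad l(s)=p(s)\wedge q(s),\qquad f(s)=o(s)-\tfrac{15}{64}K^{-s},\\
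p(0)=2u-\tfrac54,\quad p(s)=f(s-1),\qquad q(0)=\tfrac32,\quad q(s)=l(s-1).
\end{gathered}$$
Its program $G_1$ has 17 points. For $n\ge1$, consider the template
$$T_n=\{z-x\}\cup\{z+sx,\ z+sx+y\mid 0\le s\le n\},$$
which has $m=2n+3$ rows. It is admissible, because the initial values lie in $[\frac54,\frac74]$ and less than $\frac14$ is subtracted in total. Moreover, $o(s)=h_s(u)$.

**Theorem 3.** *For the fixed three-variable program $G_1$ and every $n\ge1$, every run on $\mathcal E(G_1,T_n)$ takes at least $2^{n-1}=2^{(m-5)/2}$ steps.*

*Proof.* Lemma 1 and Theorem 2 give $\mu^*[\mathsf{in}]=\frac32$. Consider a step with strategy $\pi$ that starts from $\mu$ with $\mu[\mathsf{in}]\le u_j$, where $j\le N-2$. As in Theorem 1, it suffices to show that $[\mathsf{in}]\le u_{j+2}$ after the step.

In (3), replace each maximum by the bound that Lemma 3 gives for the edge selected by $\pi$. Use $1$ if $\pi$ selects $-\infty$. The modified rules define a function $g_Y(u)$ for every listed unknown $Y$. On $I$, this function is at most the $u$-value of $Y$. Since $S_1$ has no averages and uses only $\lambda\in\{0,2\}$, every $g_Y$ is a ramp. In particular, $g=g_{[\mathsf{ret},0]}$ is a ramp with $g\le F_{T_n}\le h_n$ on $I$. By Lemma 2 there is $a\in\{u_j,u_{j+2}\}$ with $g(a)\le a$.

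Obtain $\nu$ from $\mu^*$ by lowering $[\mathsf{in}]$ to $a$, and each listed $Y$ to $\mu^*(Y)\wedge g_Y(a)$. Both $\mu$ and $\nu$ lie below $\mu^*$, so both are tame.

Evaluate the right-hand sides selected by $\pi$ under $\nu$. All results lie below $\mu^*$ by monotonicity. The result for a listed $Y$ is at most $g_Y(a)$ by Lemma 3. The result for $[\mathsf{in}]$ is at most $\frac54\vee g(a)\le a$. Thus $\nu$ is a post-solution of the selected system.

Since $\mu$ is a pre-solution of that system and $\mu[\mathsf{in}]\le a$, Lemma 3 gives $\mu(Y)\le g_Y(a)$ by induction along the acyclic rules. Hence $\mu\le\nu$, and (2) completes the proof. □

### 5.2 Arbitrary Algorithms

We reduce from the following problem. Given a $k\times\ell$ matrix $A$ with rational entries in $[0,1]$, is there a vector $\mathbf b\in\{0,1\}^\ell$ with $A\mathbf b=\mathbf 1$? For entries in $\{0,1\}$ this is the NP-complete problem Exact Cover [11]. For $k=1$ it is Subset Sum, after discarding the items that exceed the target and dividing by the target.

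Write down the rows of $A$, each followed by the number $2$, and append a final $3$. This gives a word $\theta_0,\dots,\theta_n$ with $n=k(\ell+1)$. Let $T_A$ be the column template with
$$C_s=\{-\theta_s,\ 0,\ 1,\ 4-\theta_s\}.$$
It has at most $4n+5$ rows.

We first describe a fixed machine that reads this word. Its state is $(w,r,\sigma,\delta)$, and it starts in $(w,w,0,0)$ for some $w\in[0,1]$. Write $\operatorname{cl}(\xi)=0\vee(\xi\wedge1)$ and $\beta=\operatorname{cl}(3r-1)$. On reading $\theta$, the machine outputs $\delta\vee(3-\theta)$ and moves to
$$\begin{cases}
\big(w,\ 3r-2\beta,\ 2\wedge(\sigma+(\theta\wedge\beta)),\ \delta\vee(\beta\wedge(1-\beta))\big)&\text{if }\theta\in[0,1],\\[2pt]
\big(w,\ w,\ 0,\ \delta\vee|\sigma-1|\big)&\text{if }\theta\in\{2,3\}.
\end{cases}$$
On the three thirds of $[0,1]$, the expression $3r-2\beta$ equals $3r$, $2-3r$ and $3r-2$, respectively. So $r$ stays in $[0,1]$, the state stays in $[0,2]^4$, and all outputs are nonnegative.

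**Lemma 5.** *The machine outputs $0$ at some step for some $w\in[0,1)$ if and only if $A\mathbf b=\mathbf 1$ has a solution in $\{0,1\}^\ell$.*

*Proof.* An output is $0$ exactly if the last letter is read with $\delta=0$. In that case, all values of $\beta$ used on entries of $A$ lie in $\{0,1\}$. They form the same vector $\mathbf b$ in each row, because $r$ restarts from $w$. At the end of row $i$ we have $\sigma=2\wedge(A\mathbf b)_i$, and $\delta=0$ forces this to be $1$.

Conversely, given a solution $\mathbf b$, take $w=\sum_{j=1}^{\ell}2\mathbf b_j3^{-j}<1$. In each row, $\beta$ then takes the values $\mathbf b_1,\dots,\mathbf b_\ell$, and $\delta$ remains $0$. □

The machine is not monotone, but a sweep can simulate it.

**Lemma 6.** *There is a sweep $S_2$ for which every $T_A$ is admissible and has the following property. Some $u\in[\underline u,\overline u)$ satisfies $F_{T_A}(u)\le u$ if and only if $A\mathbf b=\mathbf 1$ has a solution in $\{0,1\}^\ell$.*

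*Proof.* Put $e=2\operatorname{cl}(\theta-1)$. The case distinction in the transition chooses between values $\xi,\xi'\in[0,2]$, and can be written as $(\xi\wedge(2-e))\vee(\xi'\wedge e)$. So the transition and the output are computed by a fixed circuit with gates for identity, negation, binary sum and binary maximum.

By inserting identity gates, arrange the circuit in layers $0,\dots,L$ with $L\ge4$. Layer $0$ holds the state, $\theta$ and the constants, and layer $L$ holds all results. Choose an integer $M\ge1$ that bounds the absolute values of all nodes for states in $[0,2]^4$ and $\theta\in[0,3]$. Put
$$K=2^L,\qquad\omega=\frac1{4M},\qquad I=[\tfrac32,\tfrac32+\omega],\qquad w=\frac{u-3/2}{\omega}.$$
We represent a node in layer $i$, with value $\xi_s$ at step $s$, by two registers
$$\xi^\pm(s)=u\pm\omega\,2^{-i}K^{-s}\xi_s.\tag{7}$$
The delay register given by $\iota(0)=u$ and $\iota(s)=\iota(s-1)$ supplies $u$ in every column. The nodes are then implemented as follows.

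- For a constant $\kappa$, use add registers on $\iota$ with $b=0$ and $c=\pm\omega\kappa$.
- For $\theta^-$ and $\theta^+$, use add registers on $\iota$ with $(b,c)=(\omega,0)$ and $(b,c)=(-\omega,4\omega)$, respectively. These are correct because $\min C_s=-\theta_s$ and $\max C_s=4-\theta_s$.
- For a sum of $\xi$ and $\zeta$, average $\xi^\pm$ with $\zeta^\pm$.
- For an identity, average $\xi^\pm$ with $\iota$. For a negation, average $\xi^\mp$ with $\iota$.
- For a maximum, average $\xi^+\vee\zeta^+$ with $\iota$, and average $\xi^-\wedge\zeta^-$ with $\iota$.
- For a state component, use delays of the corresponding registers in layer $L$. The scales agree because $2^{-L}K^{-(s-1)}=K^{-s}$. The initial pairs are $(2u-\frac32,\frac32)$ for $w$ and $r$, and $(u,u)$ for $\sigma$ and $\delta$.

By induction, (7) holds for all nodes. Every register differs from $u\in[\frac32,\frac74]$ by at most $\frac14$, so $T_A$ is admissible.

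Let $o$ be the positive register of the output node. Then $F_{T_A}(u)\le u$ holds exactly if some output is $0$. As $u$ ranges over $[\underline u,\overline u)$, the number $w$ ranges over $[0,1)$. Lemma 5 finishes the proof. □

Let $G_2$ be the program of $S_2$.

**Theorem 4.** *For the fixed three-variable program $G_2$, it is NP-complete to decide whether a given template excludes $\mathsf{err}$. This holds even for templates whose $m$ rows have the form $z+sx+ty$ with integers $-1\le s\le m$ and $-3\le t\le4$.*

*If the problem for arbitrary rational templates can be decided in time $2^{o(m)}$ times a polynomial in the input length, then Subset Sum with $\ell$ items can be decided in time $2^{o(\ell)}$ times a polynomial in the input length.*

*Proof.* By Theorem 2 and Lemma 6, $T_A$ excludes $\mathsf{err}$ exactly if $A\mathbf b=\mathbf1$ is solvable. Exact Cover gives templates of the stated integer form. Subset Sum gives templates with at most $4\ell+9$ rows.

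For membership in NP, we search for a post-solution that is $-\infty$ at $\mathsf{err}$. Guess which unknowns are $-\infty$ and which are $\infty$, and let $\mathbf c$ be the vector of the others. Each remaining condition says that a linear program is infeasible or has value at most an entry of $\mathbf c$. Its matrix and objective are known, and its right-hand side consists of constants and entries of $\mathbf c$.

By Farkas' lemma and duality, each such condition has a basic vector of multipliers as a witness. This vector has polynomial size independently of $\mathbf c$. Guess all these vectors and check their dual feasibility. What remains is a system of strict and non-strict linear inequalities in $\mathbf c$, whose solvability is decidable in polynomial time. □

Some templates do exclude $\mathsf{err}$, so $G_2$ itself is safe. The difficulty lies entirely in deciding whether the given rows suffice to prove it.

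## 6 Programs with Two Variables

In the plane, the angular order of the rows determines which rows are neighbours. This removes the minima from all statements except guards.

**Lemma 7.** *Let $U$ be a finite family of nonzero rational linear forms on $\mathbb R^2$, and let $\varphi$ be a rational linear form. In polynomial time one can find an expression $\Lambda_{U,\varphi}(c)$, either $\infty$ or a nonnegative combination of at most two entries of $c$, with the following property. For $P=\{X\mid\rho(X)\le c_\rho\text{ for all }\rho\in U\}$,*
$$\sup\nolimits_P\varphi\le\Lambda_{U,\varphi}(c).$$
*Equality holds if $P\ne\emptyset$ and $\sup_P\rho=c_\rho$ for all $\rho\in U$.*

*Proof.* If $\varphi=0$, take $0$. If $\varphi=\lambda\rho$ with $\lambda>0$ and $\rho\in U$, take $\lambda c_\rho$. If $\varphi$ is outside the cone generated by $U$, take $\infty$, which is correct by Farkas' lemma.

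Otherwise, let $\rho,\rho'\in U$ be closest in angle to $\varphi$ on its two sides. Then $\varphi=\lambda\rho+\lambda'\rho'$ with $\lambda,\lambda'>0$. Take $\lambda c_\rho+\lambda'c_{\rho'}$. The inequality is immediate.

For equality we may assume that $\sup_P\varphi$ is finite and attained at $X$. By duality, $\varphi$ is a positive combination of two independent members of $U$ whose constraints are equalities at $X$. Their cone contains $\rho$ and $\rho'$. So $X$ also maximizes $\rho$ and $\rho'$ on $P$, and $\varphi(X)=\lambda c_\rho+\lambda'c_{\rho'}$. □

A guard can make some constraints slack, but only in few patterns.

**Lemma 8.** *Given $T$ and a half-plane $H=\{X\mid\psi(X)\le b\}$, one can list in polynomial time at most $4(m+1)^2$ subsets of $T$ with the following property. For every polyhedron $P$ meeting $H$, the list contains $\{\rho\in T\mid\sup_{P\cap H}\rho<\sup_P\rho\}$.*

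*Proof.* Choose a form $\chi$ independent of $\psi$. Every row is a positive multiple of $\pm\psi$ or of some $\pm\chi+\tau\psi$. Fix the sign of $\chi$, and consider the convex function $f(\tau)=\sup_P(\pm\chi+\tau\psi)-\tau b$. Dualizing the constraint of $H$ gives
$$\sup\nolimits_{P\cap H}(\pm\chi+\tau\psi)-\tau b=\inf_{\tau'\le\tau}f(\tau').$$
So the supremum drops exactly if $f(\tau')<f(\tau)$ for some $\tau'<\tau$. By convexity, this property passes from $\tau$ to all larger values. The set is therefore determined by one threshold for each sign of $\chi$, and one bit for each of $\pm\psi$. □

A system of rational equations without $\wedge$ is called *disjunctive*. We use the fact that the least solution of such a system is computable in polynomial time ([6]; see [8, Theorem 1]).

**Theorem 5.** *Let $G$ be an affine program with two variables and $k$ guard inequalities in total, and let $T$ have $m$ rows. The least solution of $\mathcal E(G,T)$ is computable in time $(3m+3)^{2k}$ times a polynomial in the size of $G$ and $T$.*

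*Proof.* Inequalities without variables can be evaluated beforehand, so assume there are none. A *description* makes one of two choices for each guard edge. Either it declares the edge blocked, or it selects a subset $J'$ of the guard's inequalities and a set $J\subseteq T$. Here $T\setminus J$ must be a union of sets from Lemma 8, one for each inequality. A guard with $i\ge1$ inequalities has at most $1+(8(m+1)^2)^i$ choices. So there are at most $(3m+3)^{2k}$ descriptions.

Given a description, delete the blocked edges. Then delete all edges whose source has no remaining path from $\mathsf{st}$. Replace the contribution of each remaining edge to a row $\rho$ as follows, where $c$ denotes the unknowns of its source.

- For $X:=BX+b$, use $\rho(b)+\Lambda_{T,\rho\circ B}(c)$.
- For a nondeterministic assignment, use $\infty$ if the variable occurs in $\rho$, and $c_\rho$ otherwise.
- For a guard, use $\Lambda_{J\cup J',\rho}$, with the bounds from $c$ on $J$ and the guard's constants on $J'$.

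The resulting system is disjunctive. Compute its least solution $\nu$, and test by linear programming whether $\nu$ is a post-solution of $\mathcal E(G,T)$. Every candidate that passes lies above $\mu^*$. We show that one of them equals $\mu^*$, so that their componentwise minimum is $\mu^*$.

For a guard edge with source $v$, let $Q$ be the set of states in $\gamma_v(\mu^*)$ that pass the guard. Declare the edge blocked if $Q=\emptyset$. Otherwise, let $J$ consist of the rows with $\sup_Q\rho=\mu^*(v,\rho)$, and let $J'$ consist of the inequalities that are equalities somewhere on $Q$. By (1) and successive applications of Lemma 8, this is a description. All omitted constraints hold strictly on the nonempty polyhedron $Q$, so $J$ and $J'$ alone define $Q$.

By induction along paths, the source of every remaining edge is nonempty under $\mu^*$. By (1) and Lemma 7, each new expression therefore equals the original contribution under $\mu^*$. So $\mu^*$ is a post-solution of the disjunctive system, and $\nu\le\mu^*$.

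Under $\nu$, blocked edges contribute $-\infty$ because $\nu\le\mu^*$. The other deleted edges contribute $-\infty$ because $\nu$ is $-\infty$ at their sources. Each remaining contribution is bounded by its new expression. Thus $\nu$ is a post-solution of $\mathcal E(G,T)$, and $\nu=\mu^*$. □

## 7 Conclusion

For a fixed affine program, the bound $2^{O(m)}$ of Gawlitza and Seidl is optimal for max-strategy iteration up to the constant in the exponent. This holds already with three variables and for every improvement rule. Unless P = NP, no exact algorithm is polynomial in the template for the fixed program $G_2$, whereas every fixed program with two variables admits such an algorithm.

Our lower bounds use guards and a multiplication by $2$. They give no information about strategy iteration for stochastic games, whose equations are non-expansive. We also leave open whether a fixed three-variable program without guards can be hard.
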